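\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Degree--Iteration Trade-off for Newton-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method minimizes a quadratic in each iteration. Cubic Newton and tensor methods minimize richer convex models. We determine how many iterations such models can save in linear programming. Suppose that one step minimizes, exactly, an arbitrary strictly convex polynomial of degree at most $p$ subject to the equality constraints. We prove that deciding feasibility of a linear program with $n$ variables and certificates of norm at most $B\ge n$ takes
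\[
\Theta\Bigl(\min\Bigl\{n,\ \frac{\sqrt n\,\log p}{p}\,\log B\Bigr\}\Bigr)
\]
steps of the best deterministic method, for all $p$ from $2$ up to order $\sqrt n\log n$. The upper bound comes from a new path-following method. The lower bound allows non-separable models and unlimited computation between steps. It shows that no fixed degree improves on the $\sqrt n$ of interior-point methods. Both bounds follow from a more general law: models whose asymmetry is at most $\rho$ save a factor of order $\sqrt\rho$, and no more. We also show that the rate $k^{-7/2}$ is optimal for deterministic cubic Newton steps on the sum of a quadratic and a fully known separable function.
\end{abstract}

\section{Introduction}

This paper concerns the number of Newton-type steps needed to solve
\begin{equation}\label{eq:main}
\min_{x\in Q}\ F(x)\defeq g(x)+\sum_{i=1}^n\phi_i(x_i)+\sum_{i=1}^n\psi_i(x_i),
\end{equation}
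where $Q\subseteq\R^n$ is a nonempty closed convex set, $g:\R^n\to\R$ is convex, the $\phi_i$ are convex with Lipschitz second derivatives, and the $\psi_i$ are closed and convex. Doikov and Richt\'arik~\cite{DR} introduced a cubic Newton method for this class. Their main examples have a quadratic $g$ and an affine $Q$. Linear programming is the case in which $g$ is linear, $Q$ is affine, $\phi_i=0$, and $\psi_i$ is the indicator of $\R_+$.

\subsection{Model Steps}

The variables in \eqref{eq:main} interact only through $g$ and $Q$. A Newton-type method replaces the other terms by a model $m$ and computes the \emph{step}
\begin{equation}\label{eq:step}
T(m)\defeq\argmin_{x\in Q}\{g(x)+m(x)\}.
\end{equation}
For a linear program there are two familiar choices. If $m$ is quadratic, a step is a linear system, and interior-point methods need about $\sqrt n$ steps. If $m$ contains the $\psi_i$ themselves, as in the proximal step of \cite{DR}, then a step on all coordinates is as hard as the original problem.

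We ask what lies between these choices. How many iterations can be saved by a cubic regularizer, or by a polynomial of degree $p$? We let the method know the separable terms completely, choose its models freely within a given class, and compute without limit between steps. It learns about $g$ and $Q$ through \eqref{eq:step}.

\subsection{Related Work}

Global complexity bounds for cubic regularization are due to Nesterov and Polyak~\cite{NP}. Methods that minimize convex polynomial models of higher degree were developed in \cite{Nes21,ACZ}. For convex functions with Lipschitz Hessian, the optimal rate is $k^{-7/2}$ \cite{MS,CHJJS,KG,ASS}. The lower bound in \cite{ASS} hides the non-quadratic part of the objective from the method. So do the lower bounds for ball and proximal oracles in \cite{Ball,ABJS}. They therefore leave open whether the structure of \eqref{eq:main} permits a better rate.

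For linear programming, the bound $O(\sqrt n\log(1/\varepsilon))$ goes back to Renegar~\cite{Ren}; see \cite{KMY,MA} for primal-dual methods and \cite{NN} for the general theory. Higher-order corrections were studied in \cite{MAR}, without improving the exponent $1/2$. Steps with high-degree $\ell_p$ terms do improve it for unit-capacity maximum flow \cite{KLS}. Subproblems of this kind can be solved to high accuracy with fewer than $\sqrt n$ linear systems \cite{AKPS}.

The classical lower bounds for interior-point methods concern particular families of algorithms or the geometry of the central path \cite{TY,NT,ABGJ}. Bounds that apply to all algorithms are known when a matrix is accessed through matrix-vector products \cite{Nem92,KS,WF}. Our adversary is a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. As in \cite{Nem92,KS}, it fixes a linear object a few directions at a time. The new difficulty is that each answer must solve a nonlinear optimization problem over that object.

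Two further ideas have classical sources. Our condition on models is a form of the symmetry and engulfing properties of sections in Monge--Amp\`ere theory \cite{GH}. Our polynomial estimates use the extremal growth of Chebyshev polynomials and its application to approximating $1/a$; see \cite{SV}.

\subsection{Contributions}

We measure a model by one affine-invariant number $\rho\ge1$, which bounds its asymmetry around every point (Assumption~\ref{as:bal}). Quadratics have $\rho=1$ and cubically regularized quadratics have $\rho=O(1)$. Convex polynomials of degree $p$ have $\rho\le(2p/\log p)^2$, in any dimension.

\begin{itemize}
\item We give a path-following method with separable polynomial models of degree $p$. For any convex $g$ and $Q$ with the constraints $x\ge0$, it reduces the duality gap of a centered starting point by a factor $\varepsilon\le1/2$ in
\[
O\Bigl(\Bigl(1+\frac{\sqrt n\,\log p}{p}\Bigr)\log\frac1\varepsilon\Bigr)
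\]
steps (Theorem~\ref{th:upper}).

\item We prove that every deterministic method with models of asymmetry $\rho\le 2^{-15}n$ needs
\[
\Omega\bigl(\min\{n,\ \sqrt{n/\rho}\,\log B\}\bigr)
\]
steps for linear feasibility (Theorem~\ref{th:lower}). This matches our method up to an absolute constant, both in terms of $\rho$ and in terms of $p$ (Theorem~\ref{th:tight}).

\item For \eqref{eq:main} with $Q=\R^n$, $\psi_i=0$, a quadratic $g$ and known $\phi_i$, we prove that the worst-case error after $k$ deterministic steps of bounded asymmetry is
\[
\Omega\Bigl(\min\Bigl\{\frac{HD^3}{k^{7/2}},\ \frac{LD^2}{k^2}\Bigr\}\Bigr),
\]
already in dimension $O(k^2)$ (Theorem~\ref{th:smooth}). Here $H$ and $L$ are the Lipschitz constants of $\phi_i''$ and $\nabla g$, and $D$ bounds the norm of a solution.
\end{itemize}

\subsection{Contents}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:assumptions} describes the admissible models. Section~\ref{sec:oracle} explains how the adversary answers one query. The method is given in Section~\ref{sec:algorithm} and the complexity results in Section~\ref{sec:results}. The longer proofs are in the appendix.

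\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For a set $S$ of indices, $x_S\in\R^S$ is the corresponding subvector. A \emph{pair} consists of two distinct indices. Vector inequalities hold entrywise, and logarithms are natural.

For a differentiable convex function $m$, let $m^*$ be its conjugate and put
\[
D_m(x;u)\defeq m(x+u)-m(x)-\ip{\nabla m(x)}{u}.
\]
By convexity,
\begin{equation}\label{eq:shrink}
0\le D_m(x;tu)\le t\,D_m(x;u),\qquad t\in[0,1].
\end{equation}
A point $x$ minimizes $m$ over a linear subspace $\cL$ if and only if $x\in\cL$ and $-\nabla m(x)\in\cL^\perp$.

\section{Assumptions}\label{sec:assumptions}

The first assumption makes every step well defined.

\begin{assumption}[Regularity]\label{as:reg}
A \emph{model} is a differentiable, strictly convex function $m:\R^n\to\R$ such that $m(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
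\end{assumption}

The conjugate of a model is a model, and $\nabla m$, $\nabla m^*$ are continuous and mutually inverse \cite[Corollary 25.5.1 and Theorem 26.6]{Roc}. Every strictly convex polynomial is a model.

\begin{assumption}[Bounded asymmetry]\label{as:bal}
For some $\rho\ge1$, each model is \emph{$\rho$-balanced}:
\begin{equation}\label{eq:bal}
D_m(x;-u/\rho)\le D_m(x;u),\qquad x,u\in\R^n.
\end{equation}
\end{assumption}

By \eqref{eq:shrink}, the condition becomes weaker as $\rho$ grows. It is preserved by sums, by positive multiples and by composition with affine maps. Convex quadratics are $1$-balanced, however ill-conditioned or dense they are.

The function $f(x)=\|x\|^3$ is $C$-balanced for an absolute constant $C$. Indeed, the bounds $3\|x\|I\preceq\nabla^2f(x)\preceq6\|x\|I$ give
\[
D_f(x;-u)\le\|u\|^2(3\|x\|+\|u\|),\qquad
D_f(x;u)\ge3\|u\|^2\int_0^1(1-t)\bigl|\|x\|-t\|u\|\bigr|\,dt.
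\]
The integral is a norm of $(\|x\|,\|u\|)\in\R^2$. Hence $D_f(x;-u)\le CD_f(x;u)$, and \eqref{eq:shrink} applies. Thus any sum of a convex quadratic and terms $\|A_jx-b_j\|^3$ is $C$-balanced. This includes the cubic Newton model and its version with the separable regularizer $\sum_iH_i|x_i-x_i^k|^3$.

\begin{lemma}\label{lem:poly}
A convex polynomial of degree at most $p$, where $p\ge2$, is $\rho_p$-balanced with $\rho_p\defeq(2p/\log p)^2$.
\end{lemma}

We also need closure under elimination of variables.

\begin{lemma}\label{lem:partial}
If $m(y,z)$ is a $\rho$-balanced model, then so is $\bar m(y)\defeq\min_zm(y,z)$.
\end{lemma}

\begin{proof}
The function $\bar m^*=m^*(\cdot,0)$ is a model, hence so is $\bar m$. At the minimizing $z$ we have $\nabla m(y,z)=(\nabla\bar m(y),0)$. Therefore $D_{\bar m}(y;u)=\min_wD_m((y,z);(u,w))$. Apply \eqref{eq:bal} at the minimizing $w$.
\end{proof}

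\section{Resisting Oracle}\label{sec:oracle}

In this section $g=0$ and $Q=\cL$ is a subspace of $\R^N$ that has not yet been chosen. The adversary may answer a query $m$ with any $x$ that is orthogonal to $s=-\nabla m(x)$. It is then committed to $x\in\cL$ and $s\in\cL^\perp$.

The adversary wants to leave open whether $\cL$ or $\cL^\perp$ contains a certain nonnegative vector. A candidate vector in $\cL^\perp$ must be orthogonal to $x$. If $x$ has one large positive entry and one large negative entry, orthogonality can be restored by adding a little mass to one of these two coordinates. The same holds for $\cL$ and $s$. The next lemma says that both vectors can be given such entries at once.

\begin{lemma}\label{lem:answer}
Let $\rho\ge25$, let $m$ be a $\rho$-balanced model on $\R^N$, and let $\cA\subseteq[N]$ satisfy $|\cA|\ge2^{13}\rho$. There are disjoint pairs $I,J\subseteq\cA$ and vectors $x$, $s=-\nabla m(x)$ with $\ip xs=0$ such that, for $R=[N]\setminus(I\cup J)$, one of the following holds.
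\begin{enumerate}
\item[(i)] The vector $x$ vanishes outside $J$, and $s$ vanishes outside $I$.
\item[(ii)] Each of $x_I$ and $s_J$ has one positive and one negative entry, and
\[
\|x_R\|\le160\sqrt\rho\,\min_{i\in I}|x_i|,\qquad
\|s_R\|\le160\sqrt\rho\,\min_{j\in J}|s_j|.
\]
\end{enumerate}
\end{lemma}

After such an answer the four coordinates in $I\cup J$ can be eliminated. What remains is a problem of the same kind, with the same $\rho$, about which the method knows nothing.

\begin{lemma}\label{lem:elim}
In the setting of Lemma~\ref{lem:answer}, put $\Gamma\defeq320\sqrt\rho$. There are a vector $\zeta\in\R_+^R$ with $\|\zeta\|\le\Gamma$ and a map $\cL'\mapsto\cL$ from subspaces of $\R^R$ to subspaces of $\R^N$, with $\dim\cL=\dim\cL'+2$, such that:
\begin{enumerate}
\item[(a)] The minimizer of $m$ over $\cL$ does not depend on $\cL'$.
\item[(b)] For every $\rho$-balanced model $f$ on $\R^N$ there are a $\rho$-balanced model $\bar f$ on $\R^R$ and a map $\Phi$, both independent of $\cL'$, with $\argmin_{\cL}f=\Phi(\argmin_{\cL'}\bar f)$.
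\item[(c)] Every $v_R\in\cL'$ extends to some $v\in\cL$, and every $v_R\in(\cL')^\perp$ extends to some $v\in\cL^\perp$, such that $v_{I\cup J}$ is nonnegative, has at most one nonzero entry, and satisfies
\[
\|v_{I\cup J}\|_1\le\sum_{i\in R}\zeta_i|v_i|.
\]
\end{enumerate}
\end{lemma}

A typical entry of $\zeta$ is $O(\sqrt{\rho/N})$. This will be the rate at which the norm of a candidate vector grows from one step to the next.

\section{Algorithm}\label{sec:algorithm}

Let $G$ be the sum of $g$ and the indicator of $Q$, and consider the problem $\min_{x\ge0}G(x)$. We call $(x,s)$ \emph{interior} if $x>0$, $s>0$ and $s\in\partial G(x)$. The subgradient inequality then gives
\[
G(x)-\inf_{y\ge0}G(y)\le\ip xs.
\]

The central path is defined by the hyperbolas $x_is_i=\mu$. Newton's method replaces them by lines, so a coordinate may change only by a constant factor in one step. We use a polynomial curve that stays above the hyperbola while a coordinate grows by a factor up to $A$.

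\begin{lemma}\label{lem:curve}
For every $A\ge4$ there is a polynomial $P$, strictly decreasing on $\R$, with $P(1)=1$ and $1+\deg P\le40\sqrt A\log A$, such that $E(a)\defeq(a-1)(1-P(a))$ satisfies:
\begin{enumerate}
\item[(a)] $E(a)\ge\frac18\min\{|a-1|,(a-1)^2\}$ for all $a\in\R$;
\item[(b)] if $E(a)\le A/16$, then $1/2\le a\le A$;
\item[(c)] $1\le aP(a)\le1+4E(a)$ for $1/2\le a\le A$.
\end{enumerate}
\end{lemma}

The polynomial is given explicitly in \eqref{eq:P}. It defines the models in Algorithm~\ref{alg}, which are separable, strictly convex and of degree $1+\deg P$. The factors $t_i$ push down the products $x_is_i$ that have become too large.

\begin{algorithm}[ht]
\caption{Polynomial Path Following}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} range $A\in[4,n]$, target $\mu_*>0$, step length $\alpha=2^{-11}\sqrt{A/n}$
\STATE \textbf{Initialization:} interior $(x^0,s^0)$ with $x_i^0s_i^0=\mu_0$ for all $i$
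\FOR{$k=0,1,2,\dots$ until $\mu_k=\mu_*$}
\STATE Let $\gamma$ be the point of $[1-\alpha,1+\alpha]$ closest to $\mu_*/\mu_k$
\STATE Set $t_i=\gamma$ if $x_i^ks_i^k\le2\mu_k$, and $t_i=(1-\alpha)\gamma$ otherwise
\STATE Form $m_k(x)=-\sum_{i=1}^nt_ix_i^ks_i^k\int_1^{x_i/x_i^k}P(a)\,da$
\STATE Set $x^{k+1}=T(m_k)$, \ $s^{k+1}=-\nabla m_k(x^{k+1})$, \ $\mu_{k+1}=\gamma\mu_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Complexity Results}\label{sec:results}

All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ in this section are absolute.

\subsection{Path Following}

\begin{theorem}\label{th:upper}
Let $n\ge4$, $p\ge2$ and $\mu_*>0$. Suppose that an interior $(x^0,s^0)$ with $x_i^0s_i^0=\mu_0$ for all $i$ is given. Then
\[
O\Bigl(1+\Bigl(1+\frac{\sqrt n\,\log p}{p}\Bigr)\Bigl|\log\frac{\mu_*}{\mu_0}\Bigr|\Bigr)
\]
deterministic steps with separable polynomial models of degree at most $p$ produce an interior $(x,s)$ with
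\[
\min_ix_is_i\ge\mu_*/2,\qquad\ip xs\le4n\mu_*.
\]
For every $\rho\ge1$ the same holds for $\rho$-balanced models, with $\sqrt{n/\rho}$ in place of $\sqrt n\log p/p$.
\end{theorem}

The method is Algorithm~\ref{alg} once $p$ exceeds an absolute constant, and the usual short-step Newton method otherwise. At degree of order $\sqrt n\log n$, each step changes $\mu_k$ by a constant factor.

\subsection{Linear Feasibility}

Let $g=0$ and let $Q=\cL$ be an unknown subspace of $\R^n$. In the \emph{feasibility problem with bound $B$}, it is promised that one of the following holds:
\begin{align}
&\text{there is }v\in\cL\text{ with }v\ge0,\ v_1=1,\ \|v\|_1\le B;\tag{P}\label{P}\\
&\text{there is }v\in\cL^\perp\text{ with }v\ge0,\ v_1=1,\ \|v\|_1\le B.\tag{D}\label{D}
\end{align}
They cannot both hold, since the two vectors would have inner product at least $1$. The task is to decide which one does. For $\cL=\{(t,z):Mz=tb\}$, this is the Farkas alternative for the system $Mz=b$, $z\ge0$.

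\begin{theorem}\label{th:lower}
Let $25\le\rho\le2^{-15}n$, let $B\ge n$, and let $K$ be a positive integer with
\[
K\le\min\Bigl\{\frac n8,\ \frac1{2560}\sqrt{\frac n\rho}\,\log B\Bigr\}.
\]
For every deterministic method that makes $K$ steps under Assumptions~\ref{as:reg} and~\ref{as:bal}, there are two subspaces of dimension $\lfloor n/2\rfloor$ on which it receives identical answers. One satisfies \eqref{P} and the other satisfies \eqref{D}.
\end{theorem}

Together, the two theorems give our main result.

\begin{theorem}\label{th:tight}
Let $B\ge n\ge2^{20}$. The least worst-case number of steps in which a deterministic method solves the feasibility problem is
\begin{align*}
&\Theta\bigl(\min\{n,\ \sqrt{n/\rho}\,\log B\}\bigr)
&&\text{for $\rho$-balanced models, if }1\le\rho\le2^{-15}n,\\
&\Theta\Bigl(\min\Bigl\{n,\ \frac{\sqrt n\,\log p}{p}\log B\Bigr\}\Bigr)
&&\text{for polynomial models of degree $\le p$, if }\rho_p\le2^{-15}n.
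\end{align*}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:poly} and Theorem~\ref{th:lower}, with $\rho$ replaced by $25$ if it is smaller.

For the upper bounds, $n$ quadratic steps give the projections of $e_1,\dots,e_n$ onto $\cL$, and hence determine $\cL$. Alternatively, apply Theorem~\ref{th:upper} to the function $G$ equal to $\ip\one x$ on $\one+\cL$ and to $+\infty$ elsewhere. Take $x^0=s^0=\one$ and $\mu_*=4B^2$. A step for $G$ with model $m$ is a step over $\cL$ with model $y\mapsto m(\one+y)+\ip\one y$.

We obtain positive vectors $x\in\one+\cL$ and $s\in\one+\cL^\perp$ with $x_1s_1\ge2B^2$. Under \eqref{P} we have $s_1\le\ip vs=\ip v\one\le B$, so $x_1>s_1$. Under \eqref{D} the same argument gives $s_1>x_1$.
\end{proof}

Thus raising the degree from $2$ to $p$ divides the factor $\sqrt n$ by $\Theta(p/\log p)$. Non-separable polynomials do no better than separable ones. Cubic Newton and tensor steps of fixed order cannot improve on Renegar's bound in the range where it is below $n$, whichever barrier or penalty they are applied to. Models of polylogarithmic degree save at most a polylogarithmic factor.

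\subsection{Smooth Separable Terms}

Now let $Q=\R^n$ and $\psi_i=0$. For $H,\delta>0$, define
\begin{equation}\label{eq:phi}
\phi(x)\defeq\frac H6\Bigl[(\delta-x_1)_+^3+\sum_{i=2}^n(-x_i)_+^3\Bigr],
\end{equation}
where $t_+=\max\{t,0\}$. Each summand is convex and has an $H$-Lipschitz second derivative.

\begin{theorem}\label{th:smooth}
Let $\rho\ge25$, $k\ge1$, $n\ge2^{21}\rho(k+1)^2$ and $L,H,D>0$. There is $\delta>0$, depending only on $\rho$, $k$ and $D$, with the following property. Consider any deterministic method that knows $\phi$, makes $k$ calls and returns $\hat x$. Each call is either a step with a $\rho$-balanced model or an evaluation of $g$ and $\nabla g$. Then there is a quadratic $g$ with $0\preceq\nabla^2g\preceq LI$ such that $F=g+\phi$ has a minimizer of norm at most $D$ and
\[
F(\hat x)-\min F\ \ge\ c\,\min\Bigl\{\frac{HD^3}{\rho^3k^{7/2}},\ \frac{LD^2}{\rho^2k^2}\Bigr\},
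\]
where $c>0$ is an absolute constant.
\end{theorem}

For any fixed $\rho$ that admits cubic models, this bound is tight. Its first term is attained by accelerated cubic Newton steps \cite{CHJJS}, and its second by the accelerated proximal gradient method \cite{Nes13}. In particular, when $L$ is large, a quadratic plus a known separable function is as hard for these methods as a general convex function with Lipschitz Hessian.

\subsection{Scope of the Results}

We count steps, not arithmetic operations. Minimizing a polynomial of high degree costs more than solving a linear system, so Theorem~\ref{th:upper} makes no claim about running time. The lower bounds do not restrict algorithms that inspect the constraints directly, for example to use the structure of a graph.

The lower bounds are for deterministic methods with finite-valued models. They do not cover the random block steps of \cite{DR}, and we leave open whether randomization changes the trade-off. We also do not claim that the dependence on $\rho$ in Theorem~\ref{th:smooth} is optimal.

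\appendix

\section{Proof of Lemma~\ref{lem:poly}}

Let $T_d$ be the Chebyshev polynomial of degree $d$. We use its extremal property: a polynomial of degree at most $d$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded by $T_d(|y|)$ at every real $y$ with $|y|\ge1$.

Fix $x,u$ and put $M(t)=D_m(x;tu)$. Then $h(t)=M(t)/t$ is a polynomial of degree at most $p-1$. By \eqref{eq:shrink}, $0\le h\le M(1)$ on $[0,1]$. Since $1+2/\rho\le\cosh(2/\sqrt\rho)$,
\[
M(-1/\rho)=\frac{|h(-1/\rho)|}{\rho}\le\frac{T_{p-1}(1+2/\rho)}{\rho}M(1)\le\frac{e^{2p/\sqrt\rho}}{\rho}M(1).
\]
For $\rho=\rho_p$ the last fraction equals $(\log p)^2/(4p)\le1$. \qed

\section{Auxiliary Results}

We first find vectors $x^\circ,s^\circ$ of the desired shape that satisfy only the inequality
\begin{equation}\label{eq:relaxed}
m(x^\circ)+m^*(-s^\circ)\le0.
\end{equation}
We then turn them into an exact answer. Call a nonzero vector $y$ \emph{$\theta$-split on a pair $I$} if its two entries in $I$ have opposite signs and absolute values at least $\theta\|y\|$.

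\begin{lemma}\label{lem:split}
Under the hypotheses of Lemma~\ref{lem:answer}, suppose that $\nabla m(0)\ne0$. Put $\theta=1/(80\sqrt\rho)$. There are disjoint pairs $I,J\subseteq\cA$ and vectors $x^\circ,s^\circ$ satisfying \eqref{eq:relaxed} such that $x^\circ$ is $\theta$-split on $I$ and $s^\circ$ is $\theta$-split on $J$.
\end{lemma}

\begin{proof}
Put $r=\sqrt\rho\ge5$ and $\kappa=1/32$.

\emph{Step 1: the proximal path.} For $\lambda>0$ let
\[
x_\lambda=\argmin_x\Bigl\{m(x)+\frac{\|x\|^2}{2\lambda}\Bigr\},\qquad s_\lambda=-\nabla m(x_\lambda)=x_\lambda/\lambda.
\]
These vectors are nonzero and continuous in $\lambda$. Write $x_\lambda=az$ and $s_\lambda=bz$ with $a,b>0$ and $\|z\|=1$, and put $h_\lambda=ab$. The functions
\[
M(u)=\frac{D_m(x_\lambda;au)}{ab},\qquad M^*(v)=\frac{D_{m^*}(-s_\lambda;bv)}{ab}
\]
are conjugate to each other. Here $a,b,z$ and $M$ depend on $\lambda$. By \eqref{eq:shrink} and \eqref{eq:bal},
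\begin{equation}\label{eq:pm}
M(\pm u/\rho)\le M(u).
\end{equation}
Since $m(x_\lambda)+m^*(-s_\lambda)=-h_\lambda$, we have
\begin{align*}
m(a(z+u))&=m(x_\lambda)+h_\lambda\bigl(M(u)-\ip zu\bigr),\\
m^*(-b(z-v))&=-m(x_\lambda)+h_\lambda\bigl(M^*(v)+\ip zv-1\bigr).
\end{align*}
As $\kappa+1/4<1/3$, it follows that
\begin{align}
M(u)\le\kappa,\ \|u\|\le\tfrac14&\ \Longrightarrow\ m(a(z+u))\le m(x_\lambda)+\tfrac13h_\lambda,\label{eq:softval}\\
M^*(v)\le\kappa,\ \|v\|\le\tfrac14&\ \Longrightarrow\ m^*(-b(z-v))\le-m(x_\lambda)-\tfrac23h_\lambda.\label{eq:stiffval}
\end{align}

Call $i\in\cA$ \emph{light} at $\lambda$ if $|z_i|\le1/(64r)$. At most $2^{12}\rho$ indices fail this test, so at least six are light. Call an ordered pair $(j,j')$ \emph{stiff} at $\lambda$ if the number
\begin{align}
V(j,j')&\defeq\min\bigl\{M(u)+\tfrac12\|u-w\|^2:\ u\in\R^N,\ w\in[re_j,-re_{j'}]\bigr\}\label{eq:Vmin}\\
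&=\max_v\bigl\{r\min\{v_j,-v_{j'}\}-M^*(v)-\tfrac12\|v\|^2\bigr\}\label{eq:Vmax}
\end{align}
is at least $\kappa$. The equality is Fenchel duality in $u$, followed by the minimax theorem on the line segment $[re_j,-re_{j'}]$.

\emph{Step 2: a stiff pair of light indices gives $s^\circ$.} Put $\Psi=M^*+\frac12\|\cdot\|^2$. By \eqref{eq:Vmax}, some $\tilde v$ satisfies $r\min\{\tilde v_j,-\tilde v_{j'}\}\ge\kappa+\Psi(\tilde v)$. Let $v=\kappa\tilde v/(\kappa+\Psi(\tilde v))$. Convexity and $\Psi(0)=0$ give $\Psi(v)\le\kappa$. Hence
\[
M^*(v)\le\kappa,\qquad\|v\|\le\tfrac14,\qquad\min\{v_j,-v_{j'}\}\ge\frac1{32r}.
\]
The entries of $z-v$ at $j,j'$ have opposite signs and absolute values at least $1/(64r)$, while $\|z-v\|\le5/4$. So $s^\circ=b(z-v)$ is $\theta$-split on $\{j,j'\}$, and \eqref{eq:stiffval} applies.

\emph{Step 3: two disjoint non-stiff pairs of light indices give $x^\circ$.} Let $(u^1,w^1)$ and $(u^2,w^2)$ attain \eqref{eq:Vmin} for the two pairs. Then $M(u^\ell)<\kappa$ and $\|u^\ell-w^\ell\|<1/4$ for $\ell=1,2$. The vector $w^\ell$ is supported on its own pair and has norm at most $r$. It has an entry of absolute value at least $r/2$, say at $i_\ell$.

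Choose the two signs in
\[
u=\frac{\pm u^1\pm u^2}{2\rho}
\]
so that the corresponding entry of $\pm w^1$ is positive and that of $\pm w^2$ is negative. By \eqref{eq:pm} and convexity, $M(u)\le\kappa$. Since $r\ge5$,
\[
\|u\|\le\frac{2r+1/2}{2r^2}\le\frac14,\qquad
\min\{u_{i_1},-u_{i_2}\}\ge\frac{r/2-1/2}{2r^2}\ge\frac1{5r}.
\]
As in Step 2, $x^\circ=a(z+u)$ is $\theta$-split on $\{i_1,i_2\}$, and \eqref{eq:softval} applies.

\emph{Step 4: the ends of the path.} We use the bound $D_m(x;u)\le\|u\|\,\|\nabla m(x+u)-\nabla m(x)\|$, and the same bound for $m^*$.

As $\lambda\to0$, we have $x_\lambda\to0$, so $a\to0$ and $b\to\|\nabla m(0)\|>0$. By continuity of $\nabla m$, $M(u)\to0$ for each fixed $u$. Taking $u=w=re_j$ in \eqref{eq:Vmin} shows that no pair is stiff for small $\lambda$.

As $\lambda\to\infty$, the point $x_\lambda$ stays in the bounded set $\{m\le m(0)\}$. Thus $b\to0$ and $x_\lambda\to\nabla m^*(0)\ne0$. By continuity of $\nabla m^*$, $M^*(v)\to0$ for each fixed $v$. Taking $v=e_j-e_{j'}$ in \eqref{eq:Vmax} gives $V(j,j')\ge r-1-o(1)$. So all pairs are stiff for large $\lambda$.

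\emph{Step 5: the transition.} Let $\Lambda$ be the set of $\lambda$ at which some pair of light indices is stiff. By Step 4, $\Lambda$ has a boundary point in $(0,\infty)$. The functions $m(x_\lambda)$ and $h_\lambda>0$ are continuous. Near this boundary point we can therefore choose $\lambda\in\Lambda$ and $\lambda'\notin\Lambda$ with
\[
m(x_{\lambda'})+\tfrac13h_{\lambda'}\le m(x_\lambda)+\tfrac23h_\lambda.
\]
Step 2 at $\lambda$ gives $s^\circ$ and $J$. At $\lambda'$, take four light indices outside $J$. Step 3 gives $x^\circ$ and a pair $I$ among them. Adding \eqref{eq:softval} at $\lambda'$ to \eqref{eq:stiffval} at $\lambda$ proves \eqref{eq:relaxed}.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $m$ be a model on $\R^N$ and let $I,J,R$ partition $[N]$. Suppose that $x^\circ,s^\circ$ satisfy \eqref{eq:relaxed}, with $x_I^\circ\ne0$ and $s^\circ\ne0$. Then there are $\tau\ge0$ and $x$ such that, for $s=-\nabla m(x)$,
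\[
\ip xs=0,\quad x_I=\tau x_I^\circ,\quad s_J=\tau s_J^\circ,\quad
\|x_R\|\le2\tau\|x^\circ\|,\quad\|s_R\|\le2\tau\|s^\circ\|.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\|x^\circ\|/\|s^\circ\|$. For $\tau\ge0$ let
\[
x=x(\tau)=\argmin\Bigl\{m(y)+\tau\ip{s^\circ}{y}+\frac1{2\lambda}\|(y-\tau x^\circ)_R\|^2:\ y_I=\tau x_I^\circ\Bigr\}.
\]
The minimizer is unique and locally bounded in $\tau$, hence continuous. Write $s=-\nabla m(x)$, $d=x-\tau x^\circ$ and $d'=s-\tau s^\circ$. The constraint and the optimality conditions say that
\[
d_I=0,\qquad d'_J=0,\qquad d_R=\lambda d'_R.
\]
In particular, $\ip d{d'}=\|d_R\|^2/\lambda$.

At $\tau=0$ this gives $\ip xs\ge0$. As $\tau\to\infty$ we have $\|x\|\to\infty$, so $\ip xs\le m(0)-m(x)\to-\infty$. Fix $\tau$ with $\ip xs=0$. Convexity of $m$ and the definition of $m^*$ give
\[
m(x^\circ)\ge m(x)-\ip s{x^\circ},\qquad m^*(-s^\circ)\ge-\ip{s^\circ}x-m(x).
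\]
With \eqref{eq:relaxed}, these imply $\ip s{x^\circ}+\ip{s^\circ}x\ge0$. Therefore
\[
\frac{\|d_R\|^2}{\lambda}=\ip d{d'}
=-\tau\bigl(\ip s{x^\circ}+\ip{s^\circ}x\bigr)+\tau^2\ip{x^\circ}{s^\circ}
\le\tau^2\|x^\circ\|\|s^\circ\|.
\]
Thus $\|d_R\|\le\tau\|x^\circ\|$ and $\|d'_R\|\le\tau\|s^\circ\|$. The triangle inequality finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:answer}}

If $\nabla m(0)=0$, take $x=s=0$ and any two disjoint pairs in $\cA$. Otherwise apply Lemma~\ref{lem:split} and then Lemma~\ref{lem:exact}. If $\tau=0$, we obtain (i). If $\tau>0$, we obtain (ii), because $2/\theta=160\sqrt\rho$. \qed

\section{Proof of Lemma~\ref{lem:elim}}

In case (i) of Lemma~\ref{lem:answer}, put $\zeta=0$ and $\cL=\{q:\ q_I=0,\ q_R\in\cL'\}$. In case (ii), put
\[
\zeta_\ell=\frac{|x_\ell|}{\min_{i\in I}|x_i|}+\frac{|s_\ell|}{\min_{j\in J}|s_j|}\quad(\ell\in R),\qquad
\cL=\R x+\{q:\ q_I=0,\ q_R\in\cL',\ \ip sq=0\}.
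\]
In both cases $\|\zeta\|\le\Gamma$, $x\in\cL$ and $s\in\cL^\perp$. This proves (a).

There is an injective linear map $S:\R^R\times\R^2\to\R^N$, independent of $\cL'$, with $\cL=S(\cL'\times\R^2)$. In case (i), the two extra parameters are the entries of $q_J$. In case (ii), they are the coefficient of $x$ and one entry of $q_J$. The other entry of $q_J$ is determined by $\ip sq=0$, and injectivity follows from $x_I\ne0$. This gives the dimension formula.

The function $f\circ S$ is a $\rho$-balanced model. By Lemma~\ref{lem:partial}, so is $\bar f(y)=\min_zf(S(y,z))$. Letting $z(y)$ be the minimizer and $\Phi(y)=S(y,z(y))$ proves (b).

In case (i), extension by zero proves (c). Consider case (ii), and first let $v_R\in\cL'$. Set $v_I=0$. Since $s_J$ has entries of both signs, the equation $\ip{s_J}{v_J}=-\ip{s_R}{v_R}$ has a solution $v_J\ge0$ with at most one nonzero entry. Then $v\in\cL$ and
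\[
\|v_J\|_1\le\frac{|\ip{s_R}{v_R}|}{\min_{j\in J}|s_j|}\le\sum_{i\in R}\zeta_i|v_i|.
\]
If $v_R\in(\cL')^\perp$, set $v_J=0$ and choose $v_I\ge0$ in the same way so that $\ip xv=0$. The same bound holds. This $v$ is orthogonal to every $q$ with $q_I=0$ and $q_R\in\cL'$, so $v\in\cL^\perp$. \qed

\section{Proof of Lemma~\ref{lem:curve}}

Let $d=\lceil9\sqrt A\log A\rceil$ and
\[
C(a)=T_d\Bigl(1+2\,\frac{3/4-a}{A-3/4}\Bigr).
\]
Then $|C|\le1$ on $[3/4,A]$. For $a\le5/8$ the argument of $T_d$ is at least $1+1/(4A)$. Since $T_d(1+y)\ge\frac12(1+\sqrt{2y})^d$ for $y\ge0$,
\[
C(a)\ge\tfrac12\bigl(1+1/\sqrt{2A}\bigr)^d\ge\tfrac12e^{d/(2\sqrt A)}\ge A^4,\qquad a\le5/8.
\]
Define
\begin{equation}\label{eq:P}
Z(a)=(1-a)\,C(a)^2\Bigl(\frac a{2A^2}-\frac1{C(0)^2}\Bigr),\qquad
P(a)=1-\int_1^a\Bigl(\frac{1+Z(t)}t\Bigr)^2dt.
\end{equation}
Because $Z(0)=-1$, the integrand is the square of a nonzero polynomial. Hence $P$ is a strictly decreasing polynomial with $P(1)=1$, and $1+\deg P=4d+4\le40\sqrt A\log A$.

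For $a\ge1/2$, the last factor of $Z$ lies between $a/(4A^2)$ and $a/(2A^2)$. Consequently:
\begin{itemize}
\item $Z\ge0$ on $[1/2,1]$ and $Z\le0$ on $[1,A]$;
\item $|Z(a)|\le a|a-1|/(2A^2)\le1/2$ on $[3/4,A]$;
\item $Z\ge3A^6/64\ge A^2$ on $[1/2,5/8]$.
\end{itemize}
The last bound gives $P(1/2)-1\ge A^4/8\ge A$. Write $h(a)=\min\{|a-1|,(a-1)^2\}$.

\emph{Part (a).} On $[1,2]$ we have $1-P(a)\ge\frac14(1-1/a)\ge(a-1)/8$. By monotonicity, $1-P(a)\ge1/8$ for $a\ge2$. On $[1/2,1]$ we have $P(a)-1\ge1/a-1\ge1-a$. For $a\le1/2$ we have $P(a)-1\ge A$. In every case $E(a)\ge h(a)/8$.

\emph{Part (b).} The same estimates give $E(a)\ge A/2$ for $a\le1/2$, and $E(a)\ge(A-1)/8>A/16$ for $a\ge A$.

\emph{Part (c).} For $a>0$,
\[
aP(a)-1=a\int_1^a\frac{1-(1+Z(t))^2}{t^2}\,dt.
\]
By the bounds on $Z$, this is nonnegative on $[1/2,A]$. On $[1,A]$ the integrand is at most $2|Z(t)|/t^2\le(t-1)/(tA^2)$, so $aP(a)-1\le h(a)/A$. On $[3/4,1]$ its absolute value is at most $3Z(t)/t^2\le2(1-t)/A^2$, which gives the same bound. By (a), $h(a)/A\le2E(a)$. Finally, on $[1/2,3/4]$,
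\[
aP(a)-1\le P(a)-1=\frac{E(a)}{1-a}\le4E(a).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:upper}}

\emph{Algorithm~\ref{alg}.} We show by induction that $(x^k,s^k)$ is interior and
\begin{equation}\label{eq:inv}
\min_ix_i^ks_i^k\ge\mu_k,\qquad\ip{x^k}{s^k}\le4n\mu_k.
\end{equation}
Drop the index $k$ and mark the next iterate by $+$. Put $w_i=x_is_i$, $W=\sum_iw_i$, $a_i=x_i^+/x_i$ and $E_i=E(a_i)$. Then $s_i^+=t_is_iP(a_i)$ and $|t_i-1|\le2\alpha$. Optimality in \eqref{eq:step} gives $s^+\in\partial G(x^+)$.

Monotonicity of $\partial G$ yields $\sum_iw_i(a_i-1)(t_iP(a_i)-1)\ge0$. Equivalently,
\[
\sum_iw_it_iE_i\le\sum_iw_i(t_i-1)(a_i-1).
\]
By Lemma~\ref{lem:curve}(a), $|a_i-1|\le\eta+8E_i/\eta$ for every $\eta\in(0,1]$. With $\eta=64\alpha$, the right-hand side above is at most $128\alpha^2W+\frac14\sum_iw_iE_i$. Since $t_i\ge3/4$,
\begin{equation}\label{eq:energy}
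\sum_iw_iE_i\le256\alpha^2W.
\end{equation}

By \eqref{eq:inv} and \eqref{eq:energy}, $E_i\le1024\alpha^2n\le A/16$. Parts (b) and (c) of Lemma~\ref{lem:curve} now give $x^+,s^+>0$ and
\[
t_iw_i\le w_i^+\le t_iw_i(1+4E_i).
\]
The choice of $t_i$ ensures that $t_iw_i\ge\gamma\mu$. The $w_i$ that exceed $2\mu$ sum to at least $W-2n\mu$. Using \eqref{eq:energy} and $\alpha\le2^{-11}$, we obtain
\[
\frac{W^+}{\gamma}\le W-\alpha(W-2n\mu)+1024\alpha^2W\le\Bigl(1-\frac\alpha2\Bigr)W+2\alpha n\mu\le4n\mu.
\]
This proves \eqref{eq:inv}. The algorithm stops within $\lceil2\alpha^{-1}|\log(\mu_*/\mu_0)|\rceil$ steps.

For $p$ above an absolute constant, take $A=\min\{n,(p/(80\log p))^2\}\ge4$. Then $40\sqrt A\log A\le p$, and the claimed bound follows.

\emph{Bounded $p$.} Here the short-step method of \cite{KMY,MA} suffices. We recall its analysis, which uses only monotonicity. Products, quotients and roots of vectors are entrywise. Suppose that $\|xs/\mu-\one\|\le1/4$ and $|\mu^+/\mu-1|\le1/(8\sqrt n)$. Then $v=xs/\mu^+$ satisfies $\|v-\one\|\le1/2$.

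Use the quadratic model with $-\nabla m(y)=\mu^+\one/x-(s/x)(y-x)$, and let $x^+=T(m)$ and $s^+=-\nabla m(x^+)$. The vectors $d=\sqrt v\,(x^+-x)/x$ and $d'=\sqrt v\,(s^+-s)/s$ satisfy
\[
d+d'=(\one-v)/\sqrt v,\qquad\ip d{d'}\ge0,\qquad x^+s^+/\mu^+-\one=dd'.
\]
Hence $\|d\|^2+\|d'\|^2\le1/2$ and $\|dd'\|\le1/4$. Also $|x^+-x|\le x$, so $x^+\ge0$. Since $x^+s^+>0$, the new point is interior. Thus $O(1+\sqrt n\,|\log(\mu_*/\mu_0)|)$ steps suffice.

\emph{Balanced models.} For bounded $\rho$, use the quadratic method. Otherwise take the largest $p$ with $\rho_p\le\rho$ and apply Lemma~\ref{lem:poly}. For this $p$ we have $\rho<\rho_{p+1}\le4\rho_p$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\emph{The adversary.} Start with $R_0=[n]$. At step $t$, apply Lemma~\ref{lem:elim}(b) for each of the previous $t-1$ steps. This reduces the current query to a $\rho$-balanced model on $\R^{R_{t-1}}$. Apply Lemmas~\ref{lem:answer} and~\ref{lem:elim} to this model, with a set $\cA_t\subseteq R_{t-1}\setminus\{1\}$ specified below. We obtain a set $U_t=I_t\cup J_t\subseteq\cA_t$, the remaining indices $R_t=R_{t-1}\setminus U_t$, and a vector $\zeta^t\in\R_+^{R_t}$ with $\|\zeta^t\|\le\Gamma$.

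By parts (a) and (b) of Lemma~\ref{lem:elim}, the first $t$ answers are now fixed, whichever subspace of $\R^{R_t}$ is chosen later. Since the method is deterministic, its next query is fixed too.

The set $\cA_t$ will omit from $R_{t-1}$ only the index $1$ and at most $n/4$ other indices. Since $K\le n/8$, we have $|R_{t-1}|\ge n/2+4$. Hence $|\cA_t|\ge n/4\ge2^{13}\rho$, as Lemma~\ref{lem:answer} requires.

After $K$ steps, choose two subspaces of $\R^{R_K}$ of dimension $\lfloor n/2\rfloor-2K$, one containing $e_1$ and one orthogonal to $e_1$. This is possible because the dimension lies between $1$ and $|R_K|-1$. They lift to subspaces $\cL_+,\cL_-\subseteq\R^n$ of dimension $\lfloor n/2\rfloor$ that give identical answers.

Repeated use of Lemma~\ref{lem:elim}(c) extends $e_1$ to a vector in $\cL_+$ and to a vector in $\cL_-^\perp$. Let $v$ be either of them. Then $v\ge0$, $v_{R_K}=e_1$, the vector $v$ has at most $K+1$ nonzero entries, and
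\begin{equation}\label{eq:rec}
\|v_{U_t}\|_1\le\sum_{i\in R_t}\zeta_i^tv_i,\qquad t=1,\dots,K.
\end{equation}

\emph{The choice of $\cA_t$.} Put $\sigma=4\Gamma/\sqrt n$ and $\omega_t=4(1+\sigma)^{t-1}$. Define weights by
\[
w_i^0=1,\qquad w_i^t=w_i^{t-1}+\omega_t\zeta_i^t\quad(i\in R_t),
\]
and let $\cA_t=\{i\in R_{t-1}\setminus\{1\}:\ w_i^{t-1}\le\omega_t\}$. Since $\|\zeta^t\|_1\le\Gamma\sqrt n$, induction gives $\sum_{i\in R_t}w_i^t\le n(1+\sigma)^t$. So at most $n/4$ indices of $R_{t-1}$ have weight above $\omega_t$, as promised.

\emph{The norm of $v$.} By \eqref{eq:rec} and $U_t\subseteq\cA_t$,
\[
\sum_{i\in R_{t-1}}w_i^{t-1}v_i\le\sum_{i\in R_t}w_i^{t-1}v_i+\omega_t\|v_{U_t}\|_1\le\sum_{i\in R_t}w_i^tv_i.
\]
Chaining these inequalities gives
\[
\|v\|_1\le w_1^K\le1+\Gamma\sum_{t=1}^K\omega_t=1+\sqrt n\bigl((1+\sigma)^K-1\bigr)\le\sqrt n\,e^{\sigma K}.
\]
Here $\sigma=1280\sqrt{\rho/n}$, so $\sigma K\le\frac12\log B$ and $\|v\|_1\le\sqrt{nB}\le B$. Thus $\cL_+$ satisfies \eqref{P} and $\cL_-$ satisfies \eqref{D}. \qed

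\section{Proof of Theorem~\ref{th:smooth}}

Put $K=k+1$, $\beta=3\Gamma\sqrt K$ and $\delta=D/\beta$. The assumption on $n$ gives $n\ge16\Gamma^2K^2$. In particular, $K\le n/8$ and $\rho\le2^{-15}n$.

\emph{Reduction to subspaces.} For a subspace $\cL$, let $g_\cL(x)=\frac L2\dist^2(x,\cL)$ and $F_\cL=g_\cL+\phi$. The value and gradient of $g_\cL$ at a point are determined by its projection onto $\cL$, which is one quadratic step over $\cL$. The minimizer of $g_\cL+m$ is determined by the minimizer over $\cL$ of
\[
y\mapsto\min_x\bigl\{m(x)+\tfrac L2\|x-y\|^2\bigr\}.
\]
This function is a $\rho$-balanced model by Lemma~\ref{lem:partial}. So each call can be simulated by one step over $\cL$.

Add a final step that projects $\hat x$ onto $\cL$, and run the adversary of Appendix~\ref{app:lower} for these $K$ steps. The method returns the same $\hat x$ for $\cL_+$ and $\cL_-$, and the last answer ensures that
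\begin{equation}\label{eq:same}
F_{\cL_+}(\hat x)=F_{\cL_-}(\hat x).
\end{equation}

\emph{The choice of $\cA_t$.} This time, put $c_i^t=\sum_{\ell\le t}(\zeta_i^\ell)^2$ for $i\in R_t$, and let
\[
\cA_t=\{i\in R_{t-1}\setminus\{1\}:\ c_i^{t-1}\le4\Gamma^2K/n\}.
\]
Since $\sum_ic_i^{t-1}\le\Gamma^2K$, at most $n/4$ indices exceed the threshold.

Let $v$ be either of the two vectors constructed by the adversary, and define $Y\in\R^K$ by $Y_t=\|v_{U_t}\|_1$. By \eqref{eq:rec},
\[
Y_t\le\zeta_1^t+\sum_{\ell>t}\sum_{i\in U_\ell}\zeta_i^tv_i.
\]
Taking the Euclidean norm over $t$ gives
\[
\|Y\|\le\Gamma\sqrt K+\sum_{\ell=1}^K\sum_{i\in U_\ell}v_i\sqrt{c_i^{\ell-1}}
\le\Gamma\sqrt K+\frac{2\Gamma K}{\sqrt n}\|Y\|\le\Gamma\sqrt K+\tfrac12\|Y\|.
\]
Therefore $\|v\|\le1+2\Gamma\sqrt K\le\beta$. As $v$ has at most $2K$ nonzero entries, we also have $\|v\|_{3/2}\le(2K)^{1/6}\beta$.

\emph{The gap.} For the vector $v\in\cL_+$ we have $F_{\cL_+}(\delta v)=0$. Thus $\delta v$ is a minimizer of $F_{\cL_+}$ with norm at most $D$.

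For the vector $v\in\cL_-^\perp$ and any $x$, put $y=(\delta e_1-x)_+$, so that $\phi(x)=\frac H6\|y\|_3^3$. By H\"older's inequality,
\[
\delta=\ip v{\delta e_1-x}+\ip vx\le(2K)^{1/6}\beta\|y\|_3+\beta\dist(x,\cL_-).
\]
One of the two terms on the right is at least $\delta/2$. Hence
\[
F_{\cL_-}(x)\ge\min\Bigl\{\frac{HD^3}{48\sqrt{2K}\,\beta^6},\ \frac{LD^2}{8\beta^4}\Bigr\}.
\]
Since $\beta^2=960^2\rho K$ and $K\le2k$, identity \eqref{eq:same} proves the theorem with $g=g_{\cL_+}$. \qed

\end{document}
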